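\documentclass[11pt,reqno]{amsart}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pr}{\mathbb{P}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The Percentile Bootstrap in Sensitivity Analysis]{An Elementary
Proof of Coverage for the Percentile Bootstrap in Sensitivity Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhao, Small and Bhattacharya proved that bootstrapping the range of
inverse probability weighting estimates under a marginal sensitivity
model gives an asymptotically valid confidence interval, both for the
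mean response and for its whole partially identified region. Their
proof rests on empirical process theory for bootstrapped
$Z$-estimators. We give a short proof under the same assumptions.
Whether a resample reaches an endpoint of the region is decided by the
sign of one explicit average, and that average can be handled by one
Taylor expansion and the Berry--Esseen inequality. The argument also
shows that, unless the observed response is constant, the limiting
probability of missing each endpoint equals its nominal value.
\end{abstract}

\maketitle

\section{Introduction}

Inverse probability weighting (IPW) corrects for missing responses if
they are missing at random, and the data cannot confirm that they are.
A sensitivity analysis therefore allows a bounded departure from this
assumption. In the marginal sensitivity model of \citet{tan}, the true
odds of responding may differ from the working odds by a factor of at
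most $\Lambda$. \citet{zsb} proposed to minimize and maximize the
stabilized IPW estimate over this model in each bootstrap resample,
and to report a lower percentile of the minima and an upper percentile
of the maxima. Their main result (their Theorem~2) is that this
interval has at least nominal asymptotic coverage.

The original proof has two layers. For each fixed departure, it
establishes bootstrap normality of a $(d+2)$-dimensional $Z$-estimator
by verifying the Glivenko--Cantelli, identifiability and Donsker
conditions of \citet[Theorem~10.16]{kosorok}. It then combines the
departures through a union of intervals and a minimax inequality. The
later treatments known to us either invoke this theorem or adapt its
scheme (Section~\ref{sec:related}).

In this paper we replace both layers by a direct calculation. The
lower confidence limit misses the lower endpoint of the partially
identified region exactly when too small a fraction $p_n$ of the
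resamples reach that endpoint. It is thus enough to find the limiting
distribution of $p_n$, which takes three steps:
\begin{enumerate}
\item A resample reaches the endpoint if and only if one explicit
  average is nonpositive (Lemma~\ref{lem:sign}). This removes the
  optimization and the ratio together.
\item Refitting the propensity score has the effect of adding a fixed
  linear combination of logistic scores to that average
  (Lemma~\ref{lem:linear}).
\item What remains is the bootstrap of a scalar mean, so $p_n$ is
  asymptotically uniform (Lemma~\ref{lem:uniform}).
\end{enumerate}
No estimator computed from the original sample has to be analyzed.
The only limit theorems used are the law of large numbers, the central
limit theorem and the Berry--Esseen inequality, all for i.i.d.\ real
random variables.

Sections~\ref{sec:notation} and~\ref{sec:model} fix the setting.
Section~\ref{sec:ci} states the three lemmas and deduces the theorem.
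Section~\ref{sec:discussion} credits the ingredients and compares the
two proofs. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{The Missing Data Problem: Setting and Notation}
\label{sec:notation}

Let $(A,X,Y)\sim F_0$, where $X\in\R^d$ holds the covariates and the
response $Y\in\R$ is seen only when the binary variable $A$ equals
$1$. The data $T_1,\dots,T_n$ are i.i.d.\ copies of $T=(A,X,AY)$, and
the target is $\mu=\E[Y]$. A resample $T_1^*,\dots,T_n^*$ is drawn
from the data with replacement. For a function $f$ of $T$, write
\[
  Pf=\E[f(T)],\qquad P_nf=\frac1n\sum_{i=1}^n f(T_i),\qquad
  P_n^*f=\frac1n\sum_{i=1}^n f(T_i^*).
\]
The symbols $\pr$, $O_P$ and $o_P$ refer to the \emph{joint} law of
the data and the resample, while $\pr^*$ is probability conditional on
the data.

The working model for $A$ given $X$ is logistic and may be
misspecified. Its success probability and score are
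\[
  e_\beta(x)=(1+e^{-\beta'x})^{-1},\qquad s_\beta=(A-e_\beta(X))X.
\]
Let $\beta_0$ maximize the expected log-likelihood, so that
$Ps_{\beta_0}=0$, and let $\beta^*$ maximize the log-likelihood of the
resample. The maximization may be over $\R^d$ or over a fixed set
having $\beta_0$ in its interior.

\begin{assumption}\label{as:moment}
$\E[Y^4]<\infty$; the matrix
$J=\E[e_{\beta_0}(X)(1-e_{\beta_0}(X))XX']$ is positive definite; and
$\E[e^{t|X|}]<\infty$ for every $t>0$.
\end{assumption}

These are the regularity conditions of \citet{zsb}, who write the last
one in the equivalent form $\E[\sup_{\beta\in S}e^{\beta'X}]<\infty$
for all compact $S$. They also take the parameter space to be compact,
which is allowed here but not needed.

\section{The Sensitivity Model}
\label{sec:model}

Fix $\Lambda=e^\lambda\ge1$, and let $\cH$ be the set of measurable
functions $h(x,y)$ with $|h|\le\lambda$.

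\begin{defn}[Parametric marginal sensitivity model]\label{def:model}
The law $F_0$ belongs to the sensitivity model if, for some
$h_0\in\cH$,
\[
  \pr(A=1\mid X,Y)=\big(1+e^{h_0(X,Y)-\beta_0'X}\big)^{-1}.
\]
\end{defn}

Each $h\in\cH$ determines a weight and a shifted estimand,
\[
  w_{h,\beta}=A\big(1+e^{h(X,Y)-\beta'X}\big),\qquad
  \mu^{(h)}=\frac{P[Yw_{h,\beta_0}]}{Pw_{h,\beta_0}}.
\]
The \emph{partially identified region} is
$\mathcal I=\{\mu^{(h)}:h\in\cH\}$. We use the model through only two
of its consequences. First, $\E[w_{h_0,\beta_0}\mid X,Y]=1$, so
$\mu=\mu^{(h_0)}\in\mathcal I$. Second, there is overlap:
\begin{equation}\label{eq:overlap}
  0<\pr(A=1\mid X)<1\quad\text{almost surely}.
\end{equation}
Since $A\le w_{h,\beta}\le1+\Lambda e^{-\beta'X}$, the endpoints
$\mu_-=\inf\mathcal I$ and $\mu_+=\sup\mathcal I$ are finite under
Assumption~\ref{as:moment} and \eqref{eq:overlap}.

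\section{Coverage of the Confidence Interval for the Mean Response}
\label{sec:ci}

\subsection{The Percentile Interval}

The stabilized IPW estimate in a resample and its extremes are
\[
  \mu^{*(h)}=\frac{P_n^*[Yw_{h,\beta^*}]}{P_n^*w_{h,\beta^*}},\qquad
  \mu_-^*=\inf_{h\in\cH}\mu^{*(h)},\qquad
  \mu_+^*=\sup_{h\in\cH}\mu^{*(h)}.
\]
Any fixed measurable rule may be used to choose among several
maximizers $\beta^*$, to define $\beta^*$ if there is none, and to
define $\mu_\pm^*$ if the resample has no respondent. For
$\alpha\in(0,1)$, the interval of \citet{zsb} is
\[
  [L,U]=\big[Q_{\alpha/2}(\mu_-^*),\,Q_{1-\alpha/2}(\mu_+^*)\big],
  \qquad Q_a(V)=\inf\{t:\pr^*(V\le t)\ge a\}.
\]
Put $p_n=\pr^*(\mu_-^*\le\mu_-)$ and $q_n=\pr^*(\mu_+^*\ge\mu_+)$.
Given the data there are finitely many resamples, so the definition of
$Q_a$ yields
\begin{equation}\label{eq:miss}
  L>\mu_-\iff p_n<\alpha/2,\qquad\quad U<\mu_+\iff q_n\le\alpha/2.
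\end{equation}
Replacing $Y$ by $-Y$ turns $q_n$ into $p_n$, so we need only study
$p_n$. Assumption~\ref{as:moment} and \eqref{eq:overlap} are in force
in the three lemmas below.

\subsection{Reduction to a Scalar Mean}

The quantity $(Y-\mu_-)w_{h,\beta}$ is minimized pointwise by
$h(x,y)=-\lambda\sgn(y-\mu_-)$, and its minimum is
\[
  \psi_\beta=A(Y-\mu_-)\big(1+\Lambda^{-\sgn(Y-\mu_-)}e^{-\beta'X}\big).
\]
The threshold $\mu_-$ is a constant, and $\psi_\beta$ is smooth in
$\beta$ whatever the distribution of $Y$.

\begin{lem}\label{lem:sign}
We have $P\psi_{\beta_0}=0$. In every resample with at least one
respondent, $\mu_-^*\le\mu_-$ if and only if
$P_n^*\psi_{\beta^*}\le0$.
\end{lem}

\begin{lem}\label{lem:linear}
There is a nonrandom $c\in\R^d$ such that
$\varphi=\psi_{\beta_0}+c's_{\beta_0}$ satisfies $P\varphi=0$,
$P|\varphi|^3<\infty$ and
\[
  P_n^*\psi_{\beta^*}=P_n^*\varphi+o_P(n^{-1/2}).
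\]
\end{lem}

\begin{lem}\label{lem:uniform}
If $Y$ is almost surely constant on $\{A=1\}$, then $p_n\to1$ in
probability. Otherwise $p_n$ converges in distribution to the uniform
law on $[0,1]$.
\end{lem}

\subsection{Validity of the Interval}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{as:moment} holds and that $F_0$ belongs
to the sensitivity model. Then
\begin{equation}\label{eq:main}
  \liminf_{n\to\infty}\pr\big(\mu\in[L,U]\big)\ \ge\
  \liminf_{n\to\infty}\pr\big(\mathcal I\subseteq[L,U]\big)\ \ge\ 1-\alpha.
\end{equation}
Moreover, $\pr(L>\mu_-)$ and $\pr(U<\mu_+)$ both tend to $\alpha/2$,
unless $Y$ is almost surely constant on $\{A=1\}$, in which case both
tend to $0$. For all claims except the first inequality in
\eqref{eq:main}, the sensitivity model can be weakened to
\eqref{eq:overlap}.
\end{thm}

\begin{proof}
The limits of $\pr(L>\mu_-)$ and $\pr(U<\mu_+)$ follow from
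\eqref{eq:miss} and Lemma~\ref{lem:uniform}, applied to $Y$ and to
$-Y$. Outside these two events $\mathcal I\subseteq[L,U]$, and under
the sensitivity model $\mu\in\mathcal I$.
\end{proof}

Display \eqref{eq:main} is the main theorem of \citet{zsb}.

\begin{remark}
Their Theorem~1, on the percentile interval for one fixed $h$, follows
in the same way under \eqref{eq:overlap}. Replace $\cH$ by $\{h\}$, so
that $\mu_\pm=\mu^{(h)}$ and $\psi_\beta=(Y-\mu^{(h)})w_{h,\beta}$.
The proofs are otherwise unchanged.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Related Work}
\label{sec:related}

The interval and the statement \eqref{eq:main} are due to \citet{zsb}.
\citet{soriano} and \citet{huang} carry their union argument over to
other weights and other sensitivity models. \citet{dorn} validate a
percentile interval for sharper bounds by comparison with a
bootstrapped $Z$-estimator. \citet{tudball} treat the related problem
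of selection bias with known bounds on the weights. In the 2020
preprint version they deduce bootstrap validity from \citet{zsb}, and
they prove asymptotic normality of the estimated endpoints for finitely
supported data. That is the closest result we know to the exactness
claim in Theorem~\ref{thm:main}.

Each of our three steps uses a classical device, and the contribution
is their combination. Lemma~\ref{lem:sign} is the reduction of a
fractional program to a sign condition \citep{dinkelbach}, which
appears for bounded density ratios in \citet{derobertis}. The threshold
form of the optimal weights is in \citet{aronow}, \citet{zsb} and
\citet{tudball}. Asymmetric estimating functions similar to $\psi_\beta$
are used by \citet{yadlowsky} and \citet{buecker}. Reading the law of
an estimator from the sign of an estimating function goes back at least
to \citet{huber}.

In Lemma~\ref{lem:linear}, concavity removes the need for a separate
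consistency proof, as in \citet{hjort} and, for the bootstrap,
\citet{bose}. The term $c's_{\beta_0}$ is the usual correction for a
first-stage fit \citep{newey}. Working under the joint law of data and
resample is also an established technique \citep{buecher}. The use of
the Berry--Esseen inequality for a bootstrapped mean in
Lemma~\ref{lem:uniform} follows \citet{singh}.

\subsection{Comparison with the Original Proof}

Lemma~\ref{lem:sign} takes the place of the union method and the
minimax inequality. Being an equivalence, it shows that moving the
optimization inside the quantile does not change the chance of missing
an endpoint. This explains why the intervals of \citet{zsb} were not
conservative in their simulations. The exactness concerns the region
$\mathcal I$, which is in general larger than the sharp identified set
\citep{dorn}.

Lemmas~\ref{lem:linear} and~\ref{lem:uniform} take the place of the
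bootstrap theorem for $Z$-estimators and of the verification of its
hypotheses. Because only a sign matters, neither the estimate nor its
normalizing constant is treated as an unknown. Because everything is
expanded at the fixed point $\beta_0$, only finitely many fixed
functions are averaged, and Chebyshev's inequality controls them. The
original proof also leaves two points implicit: that the endpoints of
$\mathcal I$ are attained, and that the limiting variance is positive.
Both are dealt with in Appendix~\ref{sec:proofs}.

\subsection{The Role of Overlap}

Condition \eqref{eq:overlap} is not an added hypothesis, since the
sensitivity model implies it. The proof uses it only to get $PA>0$ and
$P\varphi^2>0$. Outside the model, coverage of $\mathcal I$ therefore
still holds whenever $PA>0$ and this variance is positive at both
endpoints. The following example, which plays no part in the proof,
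shows that some such condition is needed there.

Let $\Lambda=1$, and let $Y=X$ equal $-1,0,2$ with probabilities
$\frac12,\frac14,\frac14$. Let $A=1$ when $X\ne0$, and let $A$ be a
fair coin when $X=0$. Then Assumption~\ref{as:moment} holds with
$\beta_0=0$, and $\mathcal I=\{0\}$. Suppose that $-1$ and $2$ occur in
a resample with relative frequencies $r_1,r_2>0$, and put
$z=e^{\beta^*}$. The score equation is $2r_2/(1+z^2)=r_1z/(1+z)$, so
the numerator of the estimate is
\[
  -r_1(1+z)+2r_2(1+z^{-2})=\frac{r_1(1-z)(1-z^3)}{z(1+z)}.
\]
This is positive unless $r_1=2r_2$, an event whose probability tends to
zero. Hence $\pr(L>0)\to1$, and the coverage of $\mathcal I$ tends to
zero.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:sign}}

Let $(M,\beta)$ stand for either $(P,\beta_0)$ or $(P_n^*,\beta^*)$.
Then $\mu^{(h)}-\mu_-$, respectively $\mu^{*(h)}-\mu_-$, equals
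\[
  \frac{M[(Y-\mu_-)w_{h,\beta}]}{Mw_{h,\beta}}.
\]
As $h$ varies, the denominator stays between $MA>0$ and
$M[1+\Lambda e^{-\beta'X}]<\infty$, and the numerator attains the
minimum value $M\psi_\beta$. So the infimum of the ratio is negative,
zero or positive according as $M\psi_\beta$ is. This infimum is $0$ in
the first case and $\mu_-^*-\mu_-$ in the second, which gives the two
claims. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}

If $Pf^2<\infty$, conditioning on the data gives
\[
  \E(P_n^*f-Pf)^2=\E(P_n^*f-P_nf)^2+\E(P_nf-Pf)^2\le 2Pf^2/n,
\]
so that, by Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
  P_n^*f=Pf+O_P(n^{-1/2}).
\end{equation}

Let $g_\beta$ be $\psi_\beta$ or a coordinate of $s_\beta$. For
$|\beta-\beta_0|\le1$, the function $g_\beta$ and its first and second
partial derivatives in $\beta$ are bounded in absolute value by
$G=C(1+|AY|)e^{C|X|}$, for a suitable constant $C$. By H\"older's
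inequality and Assumption~\ref{as:moment}, $PG^3<\infty$. For
$|u|\le1$, Taylor's theorem gives
\[
  \big|P_n^*g_{\beta_0+u}-P_n^*g_{\beta_0}-u'P\nabla g_{\beta_0}\big|
  \le|u|\,\big|(P_n^*-P)\nabla g_{\beta_0}\big|+d\,|u|^2P_n^*G.
\]
Apply \eqref{eq:cheb} to $\nabla g_{\beta_0}$ and to $G$, and put
$b=P\nabla\psi_{\beta_0}$. Uniformly on the ball $|u|\le n^{-1/3}$,
\begin{align}
  P_n^*s_{\beta_0+u}&=P_n^*s_{\beta_0}-Ju+O_P(n^{-2/3}),\label{eq:s}\\
  P_n^*\psi_{\beta_0+u}&=P_n^*\psi_{\beta_0}+b'u+O_P(n^{-2/3}).\label{eq:psi}
\end{align}

Let $\gamma>0$ be the least eigenvalue of $J$. Since
$P_n^*s_{\beta_0}=O_P(n^{-1/2})$ by \eqref{eq:cheb}, it follows from
\eqref{eq:s} that
\[
  \sup_{|u|=n^{-1/3}}u'P_n^*s_{\beta_0+u}\le-\gamma n^{-2/3}+O_P(n^{-5/6}),
\]
which is negative with probability tending to one. The average
log-likelihood of the resample is concave with gradient
$P_n^*s_\beta$. On this event it therefore decreases strictly along
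every ray from $\beta_0$, from distance $n^{-1/3}$ onward. So a
maximizer exists, and every maximizer $\beta^*$ satisfies
$|\beta^*-\beta_0|\le n^{-1/3}$ and $P_n^*s_{\beta^*}=0$.

Now take $u=\beta^*-\beta_0$ and $c=J^{-1}b$, and add $c'$ times
\eqref{eq:s} to \eqref{eq:psi}. The terms in $u$ cancel, leaving
$P_n^*\psi_{\beta^*}=P_n^*\varphi+O_P(n^{-2/3})$. Finally,
$P\varphi=0$ because $P\psi_{\beta_0}=0$ and $Ps_{\beta_0}=0$, and
$P|\varphi|^3<\infty$ because $PG^3<\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:uniform}}

By Markov's inequality, $\pr(B_n)\to0$ implies $\pr^*(B_n)=o_P(1)$ for
any events $B_n$. By \eqref{eq:cheb} with $f=A$, this applies to the
event that the resample has no respondent. Lemma~\ref{lem:sign} thus
gives
\[
  p_n=\pr^*(P_n^*\psi_{\beta^*}\le0)+o_P(1).
\]
If $Y$ is almost surely constant on $\{A=1\}$, that constant is
$\mu_-$. Then almost surely $\psi_\beta=0$ for all $\beta$, and
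$p_n\to1$ in probability.

Otherwise $\sigma^2=P\varphi^2$ is positive. To see this, suppose
$\varphi=0$ almost surely. On $\{A=0\}$ we have
$\varphi=-e_{\beta_0}(X)\,c'X$, so $c'X=0$ almost surely by
\eqref{eq:overlap}. Hence $\psi_{\beta_0}=\varphi=0$, which forces
$Y=\mu_-$ on $\{A=1\}$, a contradiction.

By Lemma~\ref{lem:linear} we may write
$\sqrt n\,P_n^*\psi_{\beta^*}/\sigma=Z_n+Z_n^*+R_n$, where
\[
  Z_n=\sqrt n\,P_n\varphi/\sigma,\qquad
  Z_n^*=\sqrt n\,(P_n^*-P_n)\varphi/\sigma,\qquad R_n=o_P(1).
\]
The Berry--Esseen inequality \citep[Section~XVI.5]{feller} states that,
for $n$ i.i.d.\ variables with variance $v>0$ and third absolute
central moment $\rho$, the distribution function of the standardized
sum is within $3\rho v^{-3/2}n^{-1/2}$ of the standard normal
distribution function $\Phi$. Apply it to the $\varphi(T_i^*)$,
conditionally on the data. By the strong law of large numbers, almost
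surely $v\to\sigma^2$ and $\rho\le8P_n|\varphi|^3$ stays bounded. Hence
\[
  D_n=\sup_t\big|\pr^*(Z_n^*\le t)-\Phi(t)\big|\to0
  \quad\text{almost surely}.
\]
Since $\Phi$ is $1$-Lipschitz, for every $\varepsilon>0$,
\[
  \big|\pr^*(Z_n^*+R_n\le-Z_n)-\Phi(-Z_n)\big|
  \le\varepsilon+D_n+\pr^*(|R_n|>\varepsilon)=\varepsilon+o_P(1).
\]
Thus $p_n=\Phi(-Z_n)+o_P(1)$. By the central limit theorem $Z_n$ is
asymptotically standard normal, so $p_n$ is asymptotically uniform on
$[0,1]$. \qed

\end{document}
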